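# Objective Reduction with Polynomial Objectives: A Complexity Trichotomy and Faster Exact Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Objective reduction asks for few objectives that reproduce, up to an error δ, the dominance relation on a given finite set of solutions. Brockhoff and Zitzler proved that the two resulting problems, δ-MOSS and k-EMOSS, are NP-hard for unrestricted objectives, and solved them in time $O(m^2k2^k)$ for $m$ solutions and $k$ objectives. This paper determines where the hardness begins when the objectives come from a fixed finite-dimensional space of polynomials with rational coefficients. The answer depends only on the dimension $d$ of that space, constants not counted.

First, both problems are solvable in polynomial time if $d\le3$. Second, both are NP-hard for every space with $d=4$, for instance for quartics in one variable. In this case δ-MOSS has a polynomial-time approximation scheme, and both problems can be solved in time $2^{O(\sqrt k\log k)}$ times a polynomial. Third, for every space with $d\ge5$, δ-MOSS is NP-hard to approximate within an absolute constant larger than 1. For arbitrary objectives, we also give an exact algorithm whose running time is both $O(k(m^2+2^k))$ and $O(m^{1.585}k2^k)$.

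**Keywords**

Multiobjective optimization, objective reduction, NP-hardness, exact algorithms, geometric hitting sets.

## 1 Motivation

A model with many objectives is easier to search and to interpret once its dispensable objectives have been removed. Brockhoff and Zitzler (2009) formalized this task by measuring how much the dominance relation changes when objectives are dropped. Their Theorem 2 states that it is NP-hard to find a smallest subset with a prescribed error (δ-MOSS) or a best subset of a prescribed size (k-EMOSS). Their Theorem 3 solves both problems in time $O(m^2k2^k)$.

The hardness proof gives each objective a freely chosen ranking of the solutions. Objectives in applications often have much less freedom. They may be linear functions of a few variables, polynomial response surfaces, or weighted sums of a few basic criteria. It is therefore natural to ask how simple the objectives must be for the problems to become tractable.

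We answer this question for every finite-dimensional linear space of rational polynomials. As in the original problems, the solutions form an explicitly given finite set. With $d$ the dimension of the space modulo constants, the contributions are:

- NP-hardness of both problems for every space with $d\ge4$, and hardness of approximating δ-MOSS for every space with $d\ge5$. Both hold for each fixed rational $\delta\ge0$ and for pairwise incomparable solutions.
- Algorithms showing that neither threshold can be lowered unless P = NP: an exact polynomial-time algorithm for $d\le3$ and an approximation scheme for $d=4$. For $d=4$ we also give an exact algorithm that is subexponential in $k$.
- A corresponding classification for approximating k-EMOSS.
- An exact algorithm for unrestricted objectives that improves on $O(m^2k2^k)$ and is nearly linear in $m$ for fixed $k$.

Section 2 discusses earlier work, and Section 3 introduces the notions we need. Section 4 states the results, which Section 5 applies to concrete classes of objectives. The longer proofs are in the appendices.

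## 2 Related Work

### 2.1 Objective Reduction

Gal and Leberling (1977) studied redundant objectives in linear programs, and Deb and Saxena (2006) select objectives by principal component analysis. Later methods based on dominance include mixed-integer programming (Guillén-Gosálbez, 2011) and evolutionary search over objective subsets (Yuan et al., 2018). We are not aware of an earlier classification of δ-MOSS or k-EMOSS by the class of admissible objectives.

Brockhoff and Zitzler (2009) reduce from set cover, so the logarithmic inapproximability of that problem (Dinur and Steurer, 2014) carries over to unrestricted objectives. We reuse two ideas from their reduction: an element is represented by two solutions, and opposite orders dispose of all other solution pairs. The new task is to realize such a construction inside a prescribed space of constant dimension.

### 2.2 Geometric Covering and Hitting

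Covering by halfplanes is solvable in polynomial time (Har-Peled and Lee, 2012). Hitting halfspaces in $\mathbb R^3$ has an approximation scheme (Mustafa and Ray, 2010). Bringmann et al. (2019) gave a subexponential algorithm for covering by halfspaces in $\mathbb R^3$, using the separator method of Marx and Pilipczuk (2015). Covering by halfspaces in $\mathbb R^4$ is APX-hard (Chan and Grant, 2014).

Our algorithms for $d\le4$ rest on these results and methods, and our use of subdivided cubic graphs follows Chan and Grant. For linear objectives, the classification is close to what this literature suggests. Its hardness results, however, choose the halfspaces freely. With one decision variable, the halfspaces that occur in objective reduction form only a two-parameter family, and every pair of solutions may contribute one. The main new point is that the same thresholds hold nevertheless, in every space of polynomials.

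The algorithm for unrestricted objectives combines multidimensional divide-and-conquer (Bentley, 1980; see Monier, 1980, for binomial running time bounds) with the subset transform of Yates (1937).

## 3 Theoretical Foundations

Which solution pairs must a reduced objective set tell apart, and how can the freedom of the objectives be measured? This section fixes the terms for both questions.

### 3.1 Errors and Critical Pairs

Let $A$ be a set of $m\ge2$ solutions, and let $\mathcal F=\{f_1,\dots,f_k\}$ be objectives with rational values on $A$, all to be minimized. For $\mathcal F'\subseteq\mathcal F$, write $x\preceq_{\mathcal F'}y$ if $f(x)\le f(y)$ for all $f\in\mathcal F'$.

**DEFINITION 1:** *The* error *of $\mathcal F'\subseteq\mathcal F$ is*
$$\operatorname{err}(\mathcal F')=\max\{f_i(x)-f_i(y)\ :\ 1\le i\le k,\ \ x,y\in A,\ \ x\preceq_{\mathcal F'}y\}.$$

The error is nonnegative because $x=y$ is allowed. By Lemma 1 of Brockhoff and Zitzler (2009), $\operatorname{err}(\mathcal F')\le\delta$ means that $\mathcal F'$ is δ-nonconflicting with $\mathcal F$.

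An objective $f$ *separates* the ordered pair $(x,y)$ if $f(x)>f(y)$. Given $\delta\ge0$, the pair is *critical* if $f_i(x)-f_i(y)>\delta$ for some $i$. Thus $\operatorname{err}(\mathcal F')\le\delta$ if and only if every critical pair is separated by a member of $\mathcal F'$.

### 3.2 Rank and Objective Families

**DEFINITION 2:** *The* rank *of an instance is the rank of the matrix $(f_i(x)-f_i(x_0))_{x\in A,\,i\le k}$, where $x_0\in A$ is arbitrary.*

**DEFINITION 3:** *An* objective family *$(V,X)$ consists of a finite-dimensional $\mathbb Q$-vector space $V$ of rational polynomials in $n$ variables that contains the constants, and a nonempty open set $X\subseteq\mathbb R^n$. Its* dimension *is $d=\dim V-1$. An instance* over *the family has $\mathcal F\subseteq V$ and $A\subseteq X\cap\mathbb Q^n$.*

Including the constants is no restriction, since adding a constant to an objective changes no error. Every instance over a family of dimension $d$ has rank at most $d$. A small rank does not imply that few objectives suffice.

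**Example 1** Let $f_i(x)=2ix_1-x_2-i^2x_3$ for $1\le i\le k$. Let $A$ consist of the origin and the points $x^j=(j,\,j^2-\frac12,\,1)$ for $1\le j\le k$. Then $f_i(x^j)=\frac12-(i-j)^2$, so only $f_j$ separates $(x^j,0)$. The rank is at most three, yet error zero requires all $k$ objectives.

## 4 Computing Minimum Objective Sets

**DEFINITION 4:** *Given $\delta\ge0$, the problem* δ-MOSS *asks for a subset of minimum size with error at most δ. Given a size bound $s$, the problem* k-EMOSS *asks for a subset of at most $s$ objectives with minimum error.*

These are the outputs of the exact algorithm of Brockhoff and Zitzler (2009). Our main result is the following.

**THEOREM 1:** *Fix an objective family of dimension $d$, and consider instances over it.*

(a) *If $d\le3$, then δ-MOSS and k-EMOSS are solvable in polynomial time.*

(b) *If $d=4$, then both problems are NP-hard. The problem δ-MOSS has a polynomial-time approximation scheme. Both problems can be solved exactly in time $k^{O(\sqrt s)}$ times a polynomial in the input length, where $s\le k$ is the optimal size or the size bound, respectively.*

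(c) *If $d\ge5$, then both problems are NP-hard, and δ-MOSS is NP-hard to approximate within $1+c$ for an absolute constant $c>0$. For large $d$, it is NP-hard to approximate within $\ln d-O(\ln\ln d)$.*

*The hardness statements hold for pairwise incomparable solutions and, for δ-MOSS, for each fixed rational $\delta\ge0$. The algorithms in (a) and (b) need only the table of objective values. They apply to all instances of rank at most three and four, respectively.*

The hardness statements are proved in Appendix A, and the algorithms are given in Section 4.2. We begin with instances that have no special structure.

### 4.1 An Exact Algorithm for Arbitrary Objectives

The *pattern* of a pair is $D(x,y)=\{i:f_i(x)\le f_i(y)\}$. Algorithm 1 divides $A\times A$ into products on which the pattern is constant and records the largest objective difference for each pattern. It then derives the errors of all subsets at once. Objective subsets are identified with their index sets.

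**Algorithm 1** The errors of all objective subsets

1. Set $e[D]:=0$ for all $D\subseteq\{1,\dots,k\}$.
2. Call SPLIT$(A,A,1,\emptyset)$.
3. For $i=1,\dots,k$ and each $D\not\ni i$, set $e[D]:=\max\{e[D],e[D\cup\{i\}]\}$.

The procedure SPLIT$(L,R,i,D)$ executes the first applicable case. To *raise* an entry to a value means to replace it by the larger of the two.

- If $R=\emptyset$, do nothing.
- If $i>k$, raise $e[D]$ to $\max_j\,(\max_{x\in L}f_j(x)-\min_{y\in R}f_j(y))$.
- If $L=\{x\}$, then for each $y\in R$ raise $e[D(x,y)]$ to $\max_j\,(f_j(x)-f_j(y))$.
- Otherwise, let $L^-$ consist of $\lceil|L|/2\rceil$ members of $L$ with the smallest $f_i$ values, and let θ be the largest of these values. Put $L^+=L\setminus L^-$, $R^-=\{y\in R:f_i(y)<\theta\}$, and $R^+=R\setminus R^-$. Call SPLIT on
$$(L^-,R^-,i,D),\quad(L^+,R^+,i,D),\quad(L^-,R^+,i+1,D\cup\{i\}),\quad(L^+,R^-,i+1,D).$$

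**THEOREM 2:** *Algorithm 1 computes the errors of all subsets, and hence solves δ-MOSS and k-EMOSS, with*
$$O\Big(km\sum_{j\le k}\binom{\lceil\log_2m\rceil}{j}+k2^k\Big)$$
*arithmetic operations, comparisons, and table accesses. For every $0<\varepsilon\le1$, this is $O\big(km^{1+\varepsilon}(2^\varepsilon-1)^{-k}+k2^k\big)$.*

The proof is in Appendix B. The choice $\varepsilon=1$ gives $O(k(m^2+2^k))$, and $2^\varepsilon=3/2$ gives $O(m^{1.585}k2^k)$. For fixed $k$, the bound is $O(m\log^km)$.

### 4.2 Algorithms for Rank Three and Four

An instance of *halfspace hitting* consists of finitely many rational points and open halfspaces. The task is to choose as few of the points as possible so that each halfspace contains a chosen point. The next two lemmas are proved in Appendix C.

**LEMMA 1:** *Fix $d\ge1$. Given a δ-MOSS instance of rank at most $d$, one can list in polynomial time pairs $(Q,J)$, where $Q\subseteq\mathcal F$ and $J$ is a halfspace hitting instance in dimension at most $d-1$ whose at most $k$ points stand for objectives, such that:*

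(i) *for every listed pair, $Q$ together with any hitting set of $J$ has error at most δ;*

(ii) *for some listed pair, $|Q|+\operatorname{opt}(J)$ is at most the optimum of δ-MOSS.*

**LEMMA 2:** *Halfspace hitting in dimension at most two is solvable in polynomial time. In $\mathbb R^3$, with $k$ points and optimum at most $s$, a minimum hitting set can be found in time $k^{O(\sqrt s)}$ times a polynomial.*

PROOF OF THE ALGORITHMIC PART OF THEOREM 1: Apply Lemma 2 to every instance listed by Lemma 1 and keep the best result. In rank four, try $s=0,1,2,\dots$ until a solution of total size at most $s$ appears.

For k-EMOSS, the optimal error is one of the at most $km^2$ differences $f_i(x)-f_i(y)$. Take the smallest nonnegative difference δ for which δ-MOSS has a solution of size at most $s$.

Mustafa and Ray (2010) give a polynomial-time $(1+\varepsilon)$-approximation for halfspace hitting in $\mathbb R^3$, for every fixed $\varepsilon>0$. Openness and general position play no role here: the boundaries can be shifted off the points, and the points then perturbed, without changing any incidence. Applying their algorithm to every listed instance gives the approximation scheme. □

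### 4.3 Approximating k-EMOSS

One may relax either the error or the size bound. To give additive errors a meaning, we call an instance *normalized* if $\max_Af-\min_Af\le1$ for every objective $f$.

**THEOREM 3:** *Fix an objective family of dimension $d\ge4$. Consider normalized k-EMOSS instances over it, with size bound $s$ and optimal error $\delta^\ast$.*

(a) *For some constant κ, it is NP-hard to distinguish $\delta^\ast=0$ from $\delta^\ast>m^{-\kappa}$. So, unless P = NP, no polynomial-time algorithm has a finite approximation ratio, and error $\delta^\ast+\eta$ cannot be attained in time polynomial in the input length and $1/\eta$.*

(b) *For each fixed $\eta>0$, error at most $\delta^\ast+\eta$ can be attained in polynomial time.*

(c) *If $d=4$, then for each fixed $\varepsilon>0$ one can find in polynomial time at most $(1+\varepsilon)s$ objectives with error at most $\delta^\ast$. If $d\ge5$, this is NP-hard for some $\varepsilon>0$.*

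PROOF: Part (a) is proved in Appendix A.

For (b), the quantity $\|f\|=\max_Af-\min_Af$ is a norm on the span of the objectives restricted to $A$, modulo constants. This space has dimension at most $d$. Greedily choose a maximal set $\mathcal N\subseteq\mathcal F$ with pairwise distances greater than η. Comparing volumes gives $|\mathcal N|\le(1+2/\eta)^d$. Every objective is within distance η of a member of $\mathcal N$, so $\operatorname{err}(\mathcal N)\le\eta$. If $|\mathcal N|\le s$, output $\mathcal N$. Otherwise $s$ is bounded by a constant, and we try all subsets of size at most $s$.

For (c) with $d=4$, run the approximation scheme for each candidate error δ. Take the smallest δ for which it returns at most $(1+\varepsilon)s$ objectives; this δ is at most $\delta^\ast$. For $d\ge5$, an algorithm as in (c), run on the rescaled instance for all $s$, would approximate 0-MOSS within $1+\varepsilon$. Now apply Theorem 1(c). □

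## 5 Applications

The polynomials of degree at most $p$ in $n$ variables form a family of dimension $\binom{n+p}{p}-1$. For $n,p\ge1$, Theorem 1 gives the following classification.

| Objectives | Complexity of δ-MOSS |
|---|---|
| Linear in at most three variables, or of degree at most three in one variable | Polynomial time |
| Linear in four variables, or quartic in one variable | NP-hard, with an approximation scheme |
| All other $(n,p)$, including quadratics in two variables | No approximation scheme unless P = NP |

The algorithms also cover objectives that are not polynomials. Any number of weighted sums of three black-box criteria form an instance of rank at most three, so an optimal subset can be found in polynomial time.

The same holds when the objectives are squared Euclidean distances to $k$ sites in the plane. Modulo constants, these lie in the span of $x_1$, $x_2$, and $x_1^2+x_2^2$. With four criteria, or with sites in $\mathbb R^3$, the algorithms of Theorem 1(b) apply.

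## 6 Conclusion

Objective reduction is NP-hard over every fixed space of rational polynomials of dimension at least four, constants not counted. It is solvable in polynomial time over every smaller space. Unless P = NP, δ-MOSS has an approximation scheme exactly up to dimension four. For these thresholds, the number of variables and the degree matter only through the dimension.

We have not determined the best approximation ratio for $d\ge5$, which may depend on more than the dimension. Classes that are not linear spaces, such as convex quartics, are also not classified here.

## Appendix A NP-Hardness Proofs

We first show that certain set cover instances embed into every family of sufficiently large dimension. We then construct hard instances of this kind. In a set cover instance $(E,\mathcal S)$, every element is assumed to lie in some set.

**DEFINITION 5:** *Let $q,K\ge1$ be integers. A* $q$-representation with bound $K$ *of $(E,\mathcal S)$ consists of*

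- *integers $u_e,v_e$ for $e\in E$, with the $u_e$ distinct, and*
- *for each $S\in\mathcal S$, an integer polynomial $\alpha_S$ of degree at most $q$ and an integer $\beta_S$.*

*All these integers and coefficients have absolute value at most $K$. The number $\alpha_S(u_e)+\beta_Sv_e$ is positive for $e\in S$ and negative for $e\notin S$.*

**LEMMA 3:** *Fix $q\ge1$ and an objective family of dimension at least $q+2$. From a $q$-representation with bound $K$, one can compute in polynomial time an instance over the family with $2|E|$ pairwise incomparable solutions and objectives $h_+$, $h_-$, and $f_S$ for $S\in\mathcal S$. All objective values have absolute value at most $(2K)^{O(1)}$, and:*

(i) *if $\mathcal C\subseteq\mathcal S$ is a cover, then $\{h_+,h_-\}\cup\{f_S:S\in\mathcal C\}$ has error zero;*

(ii) *if $\operatorname{err}(\mathcal F')\le\frac12$, then $\{S:f_S\in\mathcal F'\}$ is a cover.*

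PROOF: *Restriction to a curve.* Choose a rational point $x^0\in X$ and an integer $B$ larger than all degrees in $V$. Put
$$\gamma(t)=x^0+(t,t^B,\dots,t^{B^{n-1}}).$$
Distinct monomials in $x-x^0$ of degree less than $B$ become distinct powers of $t$. Hence $f\mapsto f\circ\gamma$ is injective on $V$. Let $U$ be a subspace of its image with $\dim U=q+3$, and let $I$ be an open interval around zero with $\gamma(I)\subseteq X$. It suffices to construct objectives in $U$ and rational solutions in $I$.

*Interpolation at two points.* We claim that there are rational $a,b\in I$ such that
$$f\longmapsto\big(f(a),f'(a),\dots,f^{(q)}(a),f(b),f'(b)\big)\tag{1}$$
is a bijection from $U$ to $\mathbb Q^{q+3}$.

The Wronskian of a basis of $U$ is a nonzero polynomial. Choose a rational $a\in I$ at which it does not vanish. Then the derivatives of orders $0,\dots,q+2$ at $a$ can be prescribed freely and determine a member of $U$. The members whose derivatives of orders $0,\dots,q$ vanish at $a$ therefore have a basis $P_1,P_2$ with lowest terms $(t-a)^{q+1}$ and $(t-a)^{q+2}$.

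The polynomial $P_1P_2'-P_2P_1'$ has lowest term $(t-a)^{2q+2}$, so it is nonzero. Choose a rational $b\in I$ that is not one of its roots. Then (1) is injective, which proves the claim. All choices so far depend only on the family and on $q$.

*Rescaling.* Let $K_1=5K^2$, and let $0<\eta\le1/K_1$ be rational. Consider a rational polynomial α of degree at most $q$ and a rational number β, where $|\beta|$ and the absolute values of the coefficients of α are at most $K_1$. By (1), there is a unique $f=f[\alpha,\beta]\in U$ with
$$f(a+z)\equiv\alpha(z/\eta)\pmod{z^{q+1}},\qquad f(b+z)\equiv\beta z/\eta^q\pmod{z^2}.$$
The prescribed Taylor coefficients have absolute value at most $K_1\eta^{-q}$. The inverse of (1) is a fixed linear map, so all Taylor coefficients of $f$ at $a$ and at $b$ are $O(K_1\eta^{-q})$. The degree of $f$ is bounded by a constant. For $|u|,|w|\le K_1$ we obtain
$$\begin{aligned}|f(a+\eta u)-\alpha(u)|&=O\big(K_1\eta^{-q}(\eta K_1)^{q+1}\big)=O(\eta K_1^{q+2}),\\|f(b+\eta^qw)-\beta w|&=O\big(K_1\eta^{-q}(\eta^qK_1)^2\big)=O(\eta K_1^{q+2}).\end{aligned}$$
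Take $\eta=1/(CK_1^{q+2})$ for a sufficiently large integer constant $C$. Then both deviations are at most $\frac15$, and all the arguments lie in $I$.

*The instance.* For $e\in E$, put
$$w_e=4Ku_e+v_e,\qquad x_e=a+\eta u_e,\qquad y_e=b+\eta^qw_e.$$
The solutions are the $x_e$ and the $y_e$. The objectives are
$$f_S=f[\alpha_S(u)-4K\beta_Su,\,-\beta_S],\qquad h_\pm=f[\pm4Ku-2K,\,\pm1].$$
All parameters respect the bound $K_1$. The objective values are therefore bounded as claimed, and the construction takes polynomial time.

Up to a deviation of $\frac15$, we have
$$h_\pm(x_e)\approx\pm4Ku_e-2K,\qquad h_\pm(y_e)\approx\pm4Ku_e\pm v_e.$$
Recall that $|v_e|\le K$ and that the $u_e$ are distinct integers. So $h_+$ ranks the groups $\{x_e,y_e\}$ by increasing $u_e$, and $h_-$ ranks them by decreasing $u_e$. Both give $x_e$ a smaller value than $y_e$. In particular, the solutions are distinct. Together, $h_+$ and $h_-$ separate exactly the ordered pairs of distinct solutions that are not of the form $(x_e,y_e)$.

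The difference $f_S(x_e)-f_S(y_e)$ is within $\frac25$ of
$$\alpha_S(u_e)-4K\beta_Su_e+\beta_Sw_e=\alpha_S(u_e)+\beta_Sv_e.$$
It is therefore at least $\frac35$ if $e\in S$, and negative otherwise. A cover together with $h_+$ and $h_-$ thus separates all ordered pairs of distinct solutions. This proves (i) and incomparability. For $\delta=\frac12$, each pair $(x_e,y_e)$ is critical and is separated only by the $f_S$ with $e\in S$. This proves (ii). □

Call a subset of $\mathbb Z^2$ a *block* if it is the product of an interval of columns and two consecutive rows. The next lemma represents blocks by traversing the rows in alternating directions.

**LEMMA 4:** *Let $E\subseteq\{1,\dots,M-1\}^2$, and let every member of $\mathcal S$ be the intersection of $E$ with a block inside this grid. Then $(E,\mathcal S)$ has a 2-representation with bound $M^{O(1)}$, computable in polynomial time from the blocks.*

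PROOF: For the point in column $j$ and row $i$, put
$$v=j,\qquad u=\begin{cases}iM+j&\text{if $i$ is even,}\\(i+1)M-j&\text{if $i$ is odd.}\end{cases}$$
The values $u$ are distinct. Consider a block in rows $i-1$ and $i$. Define $z=v$ if this $i$ is even, and $z=M-v$ otherwise. Every point has $0<z<M$. Points in the two rows satisfy $|u-iM|=z$, and all other points satisfy $|u-iM|>M$.

The columns of the block are described by $\lambda<z<\mu$, where $\lambda,\mu\in\mathbb Z+\frac12$ and $0<\lambda<\mu<M$. Let
$$g=4\big((\lambda+\mu)z-\lambda\mu-(u-iM)^2\big).$$
This has the form $\alpha(u)+\beta v$ with $\deg\alpha=2$ and integer coefficients of size $M^{O(1)}$.

In the two rows, $g=4(z-\lambda)(\mu-z)$, which is positive inside the block and negative outside it. In every other row,
$$g<4\big((\lambda+\mu)M-\lambda\mu-M^2\big)=-4(M-\lambda)(M-\mu)<0.\qquad\square$$

We regard vertex cover as a set cover problem whose elements are the edges, and write $\tau(G)$ for its optimum. We use the standard fact that inserting two vertices into an edge increases τ by exactly one. Indeed, an old cover extends by one of the new vertices. Conversely, a new cover contains at least one new vertex. If it contains both, one can be exchanged for its old neighbor. Deleting the remaining new vertex then leaves an old cover.

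**LEMMA 5:** *From a simple planar graph $G$ without isolated vertices, one can compute in polynomial time a graph $G'$, obtained by inserting an even number of vertices into each edge, together with a polynomially bounded 2-representation of the vertex cover instance of $G'$.*

PROOF: Compute a weak visibility representation of $G$ (Tamassia and Tollis, 1986). In it, the vertices are disjoint horizontal bars. Each edge is a vertical segment that joins the bars of its endpoints and meets no other bar. Two edge segments share at most an endpoint, and all coordinates are positive integers of polynomial size.

Replace the segment in column $c$ from height $r$ to height $r'>r$ by the sequence of points
$$(3c,4r+1),\ (3c,4r+2),\ (3c+1,4r+2),\ (3c+2,4r+3),\ (3c+2,4r+4),\ \dots,\ (3c+2,4r').$$
The sequence has $4(r'-r)+1$ points, an odd number. They stand for the edges of the path that replaces the original edge in $G'$.

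The sequence lies in the rectangle $[3c,3c+2]\times[4r+1,4r']$, and the rectangles of different edges are disjoint. Any two consecutive points are cut out by a block inside this rectangle. For the second and third points, use columns $3c,3c+1$ and rows $4r+2,4r+3$. For every other consecutive pair, use its bounding box. These blocks represent the inserted vertices.

Represent an original vertex with bar $[c_1,c_2]$ at height $r$ by the block $[3c_1,3c_2+2]\times\{4r,4r+1\}$. This block meets the rectangle of an edge only if the segment of that edge meets the bar. It therefore contains exactly the appropriate end point of each incident sequence. Lemma 4 completes the proof. □

**LEMMA 6:** *Fix $t\ge1$. If $E=\{1,\dots,N\}$ and every set is a union of at most $t$ intervals, then a $(2t-1)$-representation with bound polynomial in $N$ can be computed in polynomial time.*

PROOF: Put $u_e=e$ and $v_e=e^{2t}$. Write a set as the integers in $t$ disjoint open intervals $(\lambda_j,\mu_j)$ with ends in $\{\frac12,\frac32,\dots,N+\frac12\}$, allowing $\lambda_j=\mu_j$. At integers, the polynomial
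$$-\prod_{j=1}^t(2u-2\lambda_j)(2u-2\mu_j)$$
is positive on the set and negative elsewhere. It equals $\alpha(u)-4^tu^{2t}$ for an integer polynomial α of degree at most $2t-1$. □

PROOF OF THE HARDNESS STATEMENTS IN THEOREM 1 AND OF THEOREM 3(a):

*Dimension at least four.* It is NP-hard to decide whether $\tau(G_0)\le t$ for a planar graph $G_0$ (Garey et al., 1976). We may assume that $G_0$ has no isolated vertices. Apply Lemma 5 to three disjoint copies of $G_0$. If $2\sigma$ vertices are inserted in total, then $\tau(G')=3\tau(G_0)+\sigma$.

Apply Lemma 3 with $q=2$, and put $s=3t+\sigma+2$. If $\tau(G_0)\le t$, some set of at most $s$ objectives has error zero. Otherwise $\tau(G')>s$, and every set of at most $s$ objectives has error greater than $\frac12$. Thus k-EMOSS is NP-hard.

After all objectives are multiplied by $2\delta+1$, an error above $\frac12$ becomes an error above δ. This proves hardness of δ-MOSS for each fixed rational $\delta\ge0$, and we use the same scaling below. The unscaled objective values are bounded by a polynomial in $m$. Dividing them by twice that bound normalizes the instance and proves Theorem 3(a).

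*Dimension at least five.* For some $c_0>0$, vertex cover in cubic graphs is NP-hard to approximate within $1+c_0$ (Alimonti and Kann, 2000). Let $G$ be cubic with $N$ edges, so that $N\le3\tau(G)$. Insert two vertices into each edge to obtain $G'$. Then $\tau(G')=\tau(G)+N$.

Number the edges of $G'$ so that the three edges at each original vertex are consecutive. Every vertex now corresponds to a union of at most two intervals. Lemmas 6 and 3 apply with $q=3$.

A $(1+c)$-approximation for δ-MOSS yields a cover of $G'$ of size at most $(1+c)(\tau(G)+N+2)$. From it we obtain a cover of $G$ of size at most
$$(1+c)(\tau(G)+N+2)-N\le(1+4c)\tau(G)+2(1+c).$$
This is at most $(1+5c)\tau(G)$ unless $\tau(G)$ is bounded by a constant, and in that case exhaustive search is polynomial. Take $c=c_0/5$.

*Large dimension.* Set cover with sets of size at most $t$ is NP-hard to approximate within $\ln t-O(\ln\ln t)$ (Trevisan, 2001). Take $t=\lfloor(d-1)/2\rfloor$, and suppose that δ-MOSS is approximable within a constant ρ. Apply Lemmas 6 and 3 to $\lceil2\rho\rceil$ disjoint copies of a set cover instance with optimum τ. Some copy receives a cover of size at most
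$$\rho\big(\tau+2/\lceil2\rho\rceil\big)\le(\rho+1)\tau.$$
This gives hardness within $\ln d-O(\ln\ln d)$. □

## Appendix B Correctness and Running Time of Algorithm 1

PROOF OF THEOREM 2: Every call SPLIT$(L,R,i,D)$ satisfies
$$D(x,y)\cap\{1,\dots,i-1\}=D\qquad\text{for all }(x,y)\in L\times R.$$
This holds initially. It is preserved because $f_i(x)\le\theta\le f_i(y)$ on $L^-\times R^+$, while $f_i(x)\ge\theta>f_i(y)$ on $L^+\times R^-$.

The four subcalls partition $L\times R$. After step 2, the entry $e[D]$ is therefore the maximum of zero and all differences $f_j(x)-f_j(y)$ over pairs with pattern $D$. Step 3 replaces each entry by the maximum over all supersets. Since $x\preceq_{\mathcal F'}y$ means $\mathcal F'\subseteq D(x,y)$, the final entries are the errors.

With linear-time median selection, a call costs $O(k(|L|+|R|))$ apart from its subcalls. Follow one solution in its role as a member of $L$, or as a member of $R$. At each split it enters exactly two subcalls, one that increases $i$ and one that does not. Its calls thus form a full binary tree.

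Because $L$ is halved at each split, this tree has depth at most $\ell=\lceil\log_2m\rceil$. Each path increases $i$ at most $k$ times. Encode the leaves by binary strings with a one for each increase, and pad the strings with zeros to length ℓ. Distinct leaves give distinct strings, so there are at most $T=\sum_{j\le k}\binom\ell j$ leaves and fewer than $2T$ nodes. Step 2 therefore costs $O(kmT)$, and the other steps cost $O(k2^k)$.

Finally, for $z=2^\varepsilon-1\in(0,1]$,
$$T\le z^{-k}(1+z)^\ell\le2m^\varepsilon z^{-k}.\qquad\square$$

## Appendix C Correctness and Running Time of the Algorithms for Small Rank

PROOF OF LEMMA 1: Gaussian elimination gives vectors $c_i,z_x\in\mathbb Q^d$ with
$$f_i(x)-f_i(y)=\langle c_i,z_x-z_y\rangle.$$
Let $Z$ consist of the vectors $z_x-z_y$ for the critical pairs. We must choose a smallest set $S$ of the $c_i$ such that each $z\in Z$ has positive inner product with some member of $S$. We prove the lemma for all feasible instances of this vector problem, by induction on the dimension.

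If $Z=\emptyset$, list the empty set with the empty hitting instance. This includes dimension zero. Otherwise, discard the zero vectors among the $c_i$ and list pairs of two kinds.

*First kind.* Choose a rational point $w$ in each open cell of the arrangement of the hyperplanes $c_i^\perp$. There are $O(k^d)$ cells. They can be found by inserting the hyperplanes one at a time and solving linear programs.

For each $w$, take the points $c_i/\langle c_i,w\rangle$ with $\langle c_i,w\rangle>0$. They lie in the affine hyperplane $\langle\cdot,w\rangle=1$. In this hyperplane, each condition $\langle\cdot,z\rangle>0$ defines an open halfspace, the whole space, or the empty set. Drop the conditions that always hold. If the resulting instance $J$ is feasible, list $(\emptyset,J)$.

*Second kind.* Consider each nonempty set $Q$ of at most $d+1$ of the vectors that has a linear dependence with all coefficients positive. A vector $z$ has nonpositive inner product with all members of $Q$ if and only if $z\in Q^\perp$. Retain only $Z\cap Q^\perp$, and project the $c_i$ orthogonally onto $Q^\perp$. The relevant inner products do not change, so this is a feasible instance of smaller dimension. List its pairs recursively, and add $Q$ to their first components.

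Property (i) holds by construction. The recursion has depth at most $d$, so the time is polynomial.

For (ii), let $S$ be optimal. If $0\notin\operatorname{conv}S$, the open cone $\{w:\langle c,w\rangle>0\text{ for all }c\in S\}$ is nonempty and contains a cell. The corresponding instance of the first kind is solved by $S$. If $0\in\operatorname{conv}S$, Carathéodory's theorem gives a set $Q\subseteq S$ of the second kind. Then $S\setminus Q$ solves the reduced instance, and induction applies. □

PROOF OF LEMMA 2: Write each halfspace as $\{p:\langle p,\nu\rangle>b\}$, and call ν its *normal*. A point in the convex hull of the other chosen points is never needed. A minimum hitting set $S$ is therefore the vertex set of its convex hull.

*The plane.* Instances of lower dimension can be embedded in the plane. First try all sets of at most one point. If none works, form a digraph whose nodes are the ordered pairs of distinct points. Insert the arc $(p,q)\to(q,r)$ if $q$ lies in every input halfplane whose normal satisfies
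$$\langle q,\nu\rangle\ge\langle p,\nu\rangle\quad\text{and}\quad\langle q,\nu\rangle\ge\langle r,\nu\rangle.$$

The points on any directed cycle form a hitting set. Indeed, a point that maximizes $\langle\cdot,\nu\rangle$ along the cycle satisfies both inequalities, and so lies in the halfplane with normal ν.

Conversely, traverse the boundary of $\operatorname{conv}S$, going back and forth if $|S|=2$. A vertex satisfying the two inequalities maximizes $\langle\cdot,\nu\rangle$ over $S$, and hence lies in the halfplane. This gives a directed cycle of length $|S|$. A shortest directed cycle therefore yields a minimum hitting set.

*Three dimensions.* We describe a recursive procedure that receives a set of halfspaces and a bound $s$. It returns either a hitting set or failure, and it returns a minimum hitting set whenever the optimum is at most $s$.

The procedure first tries all sets of at most two points. It also runs the planar algorithm in each plane spanned by three input points. This finds the optimum whenever $S$ lies in a plane, so the procedure stops here if $s\le3$. It remains to treat the case where $\operatorname{conv}S$ is three-dimensional and $|S|\le s$.

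For $p\in S$, let $R_p$ be the set of unit vectors ν for which $p$ maximizes $\langle\cdot,\nu\rangle$ over $S$. These convex spherical polygons tile the sphere edge to edge. The point $p$ lies in every input halfspace whose normal direction belongs to $R_p$. The corners of the polygons are facet normals of $\operatorname{conv}S$. They belong to the known set $\mathcal D$ of $O(k^3)$ directions perpendicular to planes spanned by input points.

Triangulate each $R_p$ by diagonals, and call $p$ the *owner* of the resulting triangles. There are $O(s)$ triangles, and their side-adjacency graph is planar. Give weight one to one triangle of each owner, and weight zero to all others. By the weighted separator theorem (Lipton and Tarjan, 1979), the triangles can be partitioned into $\mathcal T_0,\mathcal T_1,\mathcal T_2$ such that:

- $|\mathcal T_0|=O(\sqrt s)$;
- no triangle of $\mathcal T_1$ shares a side with a triangle of $\mathcal T_2$;
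- each of $\mathcal T_1$ and $\mathcal T_2$ has weight at most $2s/3$.

Let $Q$ be the set of owners of triangles in $\mathcal T_0$. The triangles of one owner are connected under side-adjacency. Every owner outside $Q$ therefore has all its triangles in $\mathcal T_1$ or all in $\mathcal T_2$. This partitions $S\setminus Q$ into sets $S_1,S_2$ of size at most $2s/3$.

Let $R$ be the union of the triangles in $\mathcal T_1$. Its boundary consists of $O(\sqrt s)$ arcs with ends in $\mathcal D$, each of which is a side of a triangle in $\mathcal T_0$. If a halfspace is missed by $Q$, its normal direction lies in no triangle of $\mathcal T_0$, and so on none of these arcs. The halfspace is hit by $S_1$ if that direction lies in $R$, and by $S_2$ otherwise.

The boundary arcs determine this bipartition of the remaining halfspaces. Fix a rational reference direction outside all planes spanned by two of the normals and arc ends. Join it to each normal direction by the shorter great-circle arc, and count the crossings with the boundary modulo two. This takes polynomial time.

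The procedure tries all $k^{O(\sqrt s)}$ choices of $Q$ and of the arcs. It skips choices that put a remaining normal direction on an arc. For each other choice, it solves the two parts recursively with bound $\lfloor2s/3\rfloor$ and adds $Q$. It returns the smallest hitting set found.

Every successful choice gives a hitting set. The correct choice gives one of size at most $|Q|+|S_1|+|S_2|=|S|$. Since $\sum_{j\ge0}\sqrt{(2/3)^js}=O(\sqrt s)$, there are $k^{O(\sqrt s)}$ calls and choices in total, each requiring polynomial work. □
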